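# VARIATIONAL SUM OF CONVEX SUBDIFFERENTIALS IN BANACH SPACES: THE EXACT ASSUMPTION ON ONE SUMMAND

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Jourani proved that, for lower semicontinuous convex functions $f,g$ with intersecting domains on a reflexive Banach space, the variational sum of $\partial f$ and $\partial g$ is $\partial(f+g)$. We replace reflexivity by a condition on $f$ alone. In any Banach space, this condition is necessary and sufficient for the formula to hold with every $g$ that is finite at a given point of $\operatorname{dom}f$. When it fails, some such $g$ makes the variational sum empty. We also characterize the functions $f$ for which the regularized sums converge to $\partial(f+g)$ uniformly on bounded sets for every such $g$. Consequences are drawn for sequential subdifferential calculus and for marginal functions.

## 1. Introduction

Throughout, $X$ is a real Banach space with closed unit ball $B_X$, regarded as a subspace of $X^{**}$. The weak\* closure in $X^{**}$ of a set $S\subset X$ is written $\overline S^{*}$. Interiors are norm interiors, taken in $X$ for subsets of $X$. The class of proper lower semicontinuous convex functions on $X$ is $\Gamma(X)$, and the biconjugate $f^{**}$ of $f\in\Gamma(X)$ is defined on $X^{**}$. We write $\Psi_K$ for the indicator function of a convex set $K$ and $N(K,x)$ for its normal cone. Operators are identified with their graphs.

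The Moreau–Yosida regularizations of $f$ are
$$f_\lambda(x)=\inf_{u\in X}\Big\{f(u)+\frac1{2\lambda}\|x-u\|^2\Big\}\quad(\lambda>0),\qquad f_0=f .$$
For $f,g\in\Gamma(X)$ and $(\lambda,\mu)\in P:=[0,\infty[^2\setminus\{(0,0)\}$ we put
$$h=f+g,\qquad h_{\lambda,\mu}=f_\lambda+g_\mu,\qquad T_{\lambda,\mu}=\partial f_\lambda+\partial g_\mu=\partial h_{\lambda,\mu}.$$
The variational sum $\partial f\underset v+\partial g$ is the lower limit of $T_{\lambda,\mu}$ as $\lambda,\mu\to0^+$, for the norm of $X\times X^*$. Our starting point is the following result. It is due to Attouch–Baillon–Théra [1] in Hilbert spaces and to Jourani [11] in the form below; see also Revalski–Théra [15].

**Theorem 1.1** ([11, Theorem 2.2]) *If $X$ is reflexive and the domains of $f,g\in\Gamma(X)$ intersect, then*
$$\partial f\underset v+\partial g=\limsup_{\lambda,\mu\to0^+}T_{\lambda,\mu}=\lim_{\lambda\to0^+}T_{\lambda,0}=\partial(f+g).$$

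The value of this theorem is that no qualification condition ties $g$ to $f$. In this note we determine exactly which functions $f$, on any Banach space, allow the same freedom (Theorem 2.2). There is no intermediate behaviour: either the formula holds for all admissible $g$, or the variational sum is empty for one of them. We then solve the same problem for uniform convergence on bounded sets (Theorem 3.4). There the answer is nontrivial even in Hilbert space. These two theorems are our main results.

García–Lassonde [9] showed that variational sums of maximal monotone operators are representable in reflexive spaces. Bueno–García–Marques Alves [4] extended the definition and this property to operators of type (D) in general Banach spaces. The closest work to ours is Correa–Hantoute–López [5, Proposition 1 and Theorem 5]. For a given pair, they prove that the identity $(f+g)^{**}=f^{**}+g^{**}$ is equivalent to a sequential sum rule with norm convergence. That identity is known to be delicate outside reflexive spaces; for biconjugate calculus under qualification conditions, see [5, 8, 18]. Our auxiliary Theorems 2.3 and 4.6 use the same duality as [5], but describe the limit also when the identity fails. Sum rules are related to the convergence of regularizations in Lassonde [12]. Other borrowed ideas are credited where they appear.

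## 2. The variational sum in an arbitrary Banach space

Let $f\in\Gamma(X)$ and $\bar x\in\operatorname{dom}f$. We say that $f$ satisfies **condition (A) at $\bar x$** if every $z\in\operatorname{dom}f^{**}\setminus X$ has the following two properties:

- **(A1)** the convex hull of $\{z\}\cup\operatorname{dom}f$ meets the interior in $X^{**}$ of $\operatorname{dom}f^{**}$;
- **(A2)** $\langle x^*,z-\bar x\rangle<0$ for every nonzero $x^*\in N(\operatorname{dom}f,\bar x)$.

In a reflexive space there is no such $z$, so (A) always holds. If $\operatorname{dom}f$ has an interior point, then (A1) is automatic. Indeed, $f$ is then bounded above on a ball, and by Goldstine's theorem $f^{**}$ is bounded above on the corresponding ball of $X^{**}$.

**Theorem 2.2** *Let $X$ be a Banach space, $f\in\Gamma(X)$ and $\bar x\in\operatorname{dom}f$. The following are equivalent:*

1. *$\partial f\underset v+\partial g=\partial(f+g)$ for every $g\in\Gamma(X)$ finite at $\bar x$;*
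2. *this equality holds for $g=\Psi_K$, whenever $K$ is a bounded closed convex set containing $\bar x$;*
3. *$\partial f\underset v+\partial g\neq\emptyset$ for every $g\in\Gamma(X)$ finite at $\bar x$;*
4. *$f$ satisfies (A) at $\bar x$.*

*If they fail, there is $g\in\Gamma(X)$ with bounded closed domain such that*
$$\partial(f+g)=\{\bar x\}\times X^*\qquad\text{and}\qquad\partial f\underset v+\partial g=\emptyset .$$

The first two equalities of Theorem 1.1 need no assumption on $X$, as the next result shows.

**Theorem 2.3** *Let $X$ be a Banach space and let the domains of $f,g\in\Gamma(X)$ intersect. For every sequence $(\lambda_n,\mu_n)\to(0,0)$ in $P$, the lower and upper norm limits of $T_{\lambda_n,\mu_n}$ are both equal to*
$$V=\{(x,x^*)\in\operatorname{dom}h\times X^*:\ f^{**}(z)+g^{**}(z)\ge h(x)+\langle x^*,z-x\rangle\ \ \forall z\in X^{**}\}.$$
*In particular $\partial f\underset v+\partial g=V$, and $\partial f+\partial g\subset V\subset\partial(f+g)$.*

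We shall use four standard facts.

**(F1)** For $f\in\Gamma(X)$, $\operatorname{epi}f^{**}$ is the weak\* closure of $\operatorname{epi}f$. Each $z\in\operatorname{dom}f^{**}$ is the weak\* limit of a net $(u_i)$ in $X$ with $\|u_i\|\to\|z\|$ and $f(u_i)\to f^{**}(z)$. The second statement is the first one applied to $f+\|\cdot\|$; compare [16].

**(F2)** Let $k\in\Gamma(X)$, $x\in\operatorname{dom}k$ and $0\le\varepsilon<1$. Suppose that $k(y)\ge k(x)+\langle x^*,y-x\rangle-\varepsilon$ on $x+B_X$. Then Ekeland's principle [7] gives $(u,u^*)\in\partial k$ with
$$\|u-x\|\le\sqrt\varepsilon,\qquad\|u^*-x^*\|\le\sqrt\varepsilon,\qquad k(u)-\langle x^*,u-x\rangle\le k(x).$$

**(F3)** If $f,g\in\Gamma(X)$ and $0\in\operatorname{int}(\operatorname{dom}f-\operatorname{dom}g)$, then $\partial(f+g)=\partial f+\partial g$ (see [2]).

**(F4)** Let $C,D\subset X$ be bounded, closed and convex. If the closure of $C-D$ contains $\rho B_X$, then $C-D$ contains $\frac\rho2B_X$, because each point of this ball is a sum $\sum_{n\ge1}2^{-n}s_n$ with $s_n\in C-D$. By Baire's theorem, $0\in\operatorname{int}(C-D)$ whenever $C-D$ is absorbing.

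Given a sequence $(\lambda_n,\mu_n)\to(0,0)$ in $P$, we write $h_n=h_{\lambda_n,\mu_n}$. Note that $h_n\le h$.

**Lemma 2.1** *Let $(x_n)$ be bounded. Then $(h_n(x_n))$ is bounded below. If it is also bounded above, there are $u_n,v_n\in X$ such that*
$$\|u_n-x_n\|+\|v_n-x_n\|\to0,\qquad f(u_n)+g(v_n)\le h_n(x_n)+2/n .$$
*Consequently $\liminf h_n(x_n)\ge h(x)$ whenever $x_n\to x$.*

**Proof.** Take $c>0$ with $f,g\ge-c(1+\|\cdot\|)$. For $\lambda>0$,
$$f(u)+\frac{\|u-x\|^2}{2\lambda}\ge-c(1+\|x\|)-c^2\lambda+\frac{\|u-x\|^2}{4\lambda},\tag{1}$$
and likewise for $g$. This gives the lower bound. Let $u_n,v_n$ realize the infima defining $f_{\lambda_n}(x_n)$ and $g_{\mu_n}(x_n)$ up to $1/n$, taking the point $x_n$ itself when the parameter is $0$. Then (1) gives the second assertion. The last one follows by lower semicontinuity. ∎

Translating the variable and adding constants to $f$ and $g$ affect none of our statements. So, when $\bar x$ is given, we assume in the proofs that $\bar x=0$ and $f(0)=g(0)=0$, and we set
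$$C=\{u\in B_X:f(u)\le1\},\qquad D=\{u\in B_X:g(u)\le1\}.$$
By convexity and (F1), we have $\overline C^{*}\subset\operatorname{dom}f^{**}$ and, for $r\ge1$,
$$\{u\in rB_X:f(u)\le r\}\subset rC,\qquad\{z\in X^{**}:\|z\|<r,\ f^{**}(z)<r\}\subset r\overline C^{*}.\tag{2}$$
The same holds for $g$ and $D$.

**Lemma 2.2** *If $f$ satisfies (A) at $0$, then $0\in\operatorname{int}(C-D)$ or $\operatorname{dom}f^{**}\cap\operatorname{dom}g^{**}\subset X$.*

**Proof.** Suppose that both conclusions fail, and take $z\in(\operatorname{dom}f^{**}\cap\operatorname{dom}g^{**})\setminus X$. By (F4) and separation, there are unit vectors $x_n^*\in X^*$ with $x_n^*\le1/n$ on $C-D$. Since $0\in C\cap D$,
$$x_n^*\le1/n\ \text{ on }\overline C^{*},\qquad x_n^*\ge-1/n\ \text{ on }\overline D^{*}.$$
Let $\Lambda$ be a weak\* cluster point of $(x_n^*)$ in $X^{***}$. By (2), $\Lambda\le0$ on $\operatorname{dom}f^{**}$ and $\Lambda\ge0$ on $\operatorname{dom}g^{**}$. Hence $\Lambda(z)=0$.

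The restriction $x^*=\Lambda|_X$ belongs to $N(\operatorname{dom}f,0)$ and is nonnegative on $D$. Viewed as a weak\* continuous functional on $X^{**}$, it is nonpositive on $\overline C^{*}$ and nonnegative on $\overline D^{*}$. Thus $\langle x^*,z\rangle=0$, and (A2) forces $x^*=0$.

So $\Lambda$ vanishes on $X+\mathbf Rz$. By (A1) it vanishes at an interior point $m$ of $\operatorname{dom}f^{**}$. The lower semicontinuous convex function $f^{**}$ is bounded above near $m$, so (2) gives $m+\rho B_{X^{**}}\subset r\overline C^{*}$ for some $\rho,r>0$. Then $\langle x_n^*,m\rangle+\rho\le r/n$ for all $n$. Hence $\Lambda(m)\le-\rho$, a contradiction. ∎

The next lemma is the source of the necessity in both main theorems. It pushes a sequence out of $\operatorname{dom}f$, together with all its convex series, by displacements tending to zero.

**Lemma 2.3** *Let $S\subset X$ be a bounded set on which $f$ is bounded above, and let $z\in\overline S^{*}$. Assume one of the following:*

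- *(i) the convex hull of $\{z\}\cup\operatorname{dom}f$ misses the interior in $X^{**}$ of $\operatorname{dom}f^{**}$;*
- *(ii) $z\in X$ and $\operatorname{int}\operatorname{dom}f=\emptyset$;*
- *(iii) $\langle x^*,z\rangle=0$ for some nonzero $x^*\in N(\operatorname{dom}f,0)$.*

*Then there are $y_n\in S$ and $v\in X$ such that the points $b_n=y_n+v/n$ have the following property. For all $\beta_0,\beta_1,\ldots\ge0$ with $\sum_{n\ge0}\beta_n\le1$,*
$$\beta_0z+\sum_{n\ge1}\beta_nb_n\in\operatorname{dom}f\quad\Longrightarrow\quad\beta_n=0\ \text{ for all }n\ge1.\tag{3}$$
*Moreover, $y_n$ may be required to lie in a weak\* neighbourhood $U_n$ of $z$ chosen after $y_1,\dots,y_{n-1}$.*

**Proof.** In case (iii), take $v$ with $\langle x^*,v\rangle=1$, and take $y_n\in S\cap U_n$ with $\langle x^*,y_n\rangle>-1/n$. Then $\langle x^*,b_n\rangle>0$, which gives (3).

In cases (i) and (ii), we claim that for each finite $F\subset S$ and each $\varepsilon>0$ there is a unit vector $p^*\in X^*$ with
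$$p^*\le\varepsilon\ \text{ on }C,\qquad p^*>-\varepsilon\ \text{ on }F\cup\{z\}.\tag{4}$$
Choose $r\ge1$ with $S\subset rC$. Let $G=F\cup\{0,z\}$ have $k$ elements, let $m$ be the barycentre of $r^{-1}G\subset\overline C^{*}$, and put $\delta=\varepsilon/(rk)$. In case (i), $m$ is not interior to $\overline C^{*}$ in $X^{**}$. In case (ii), $m$ lies in $X$ and is not interior to $C$. In both cases some point at distance less than $\delta$ from $m$ lies outside the weak\* compact convex set $\overline C^{*}$. Separating it, we find a unit vector $p^*\in X^*$ with
$$s:=\sup_Cp^*<\langle p^*,m\rangle+\delta .$$
The $k$ numbers $s-\langle p^*,w/r\rangle$, $w\in G$, are nonnegative and their mean is less than $\delta$. So each is less than $k\delta$. Taking $w=0$ gives $0\le s<k\delta\le\varepsilon$. For any $w\in G$ we then get $\langle p^*,w\rangle>-rk\delta=-\varepsilon$. This proves (4).

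We now proceed by induction. At step $n$, take $p_n^*$ satisfying (4) for $F=\{y_1,\dots,y_{n-1}\}$ and $\varepsilon=1/n$. Since $z\in\overline S^{*}$, we can then take $y_n\in S\cap U_n$ with $\langle p_j^*,y_n\rangle>-1/j$ for all $j\le n$. In the end, for all $j$ and $n$,
$$jp_j^*\le1\ \text{ on }C,\qquad\langle jp_j^*,y_n\rangle>-1,\qquad\langle jp_j^*,z\rangle>-1 .$$
As $\|jp_j^*\|=j$, the uniform boundedness principle gives $v\in X$ with $\sup_j\langle jp_j^*,v\rangle=+\infty$. If the point in (3) belongs to $\operatorname{dom}f$, it belongs to $RC$ for some $R>0$, and so
$$R\ge-1+\Big(\sum_{n\ge1}\frac{\beta_n}n\Big)\langle jp_j^*,v\rangle\qquad\text{for all }j .$$
Hence $\sum_{n\ge1}\beta_n/n=0$. ∎

**Proof of Theorem 2.3.** Let $\varphi$ be the infimal convolution of $f^*$ and $g^*$, and let $\bar\varphi$ be its norm lower semicontinuous hull. Since $\varphi\ge h^*$, the function $\bar\varphi$ is proper. Its conjugate on $X^{**}$ is $f^{**}+g^{**}$. By the Fenchel–Moreau theorem in the Banach space $X^*$,
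$$(x,x^*)\in V\iff h(x)+\bar\varphi(x^*)\le\langle x^*,x\rangle.\tag{5}$$

Suppose that, along a subsequence, $(x_n,x_n^*)\in T_{\lambda_n,\mu_n}$ converges to $(x,x^*)$. We have $(f_{\lambda_n})^*\ge f^*$ and $(g_{\mu_n})^*\ge g^*$, so adding the two Fenchel equalities gives
$$h_n(x_n)+\varphi(x_n^*)\le\langle x_n^*,x_n\rangle .$$
By Lemma 2.1 and (5), $(x,x^*)\in V$.

Conversely, let $(x,x^*)\in V$ and $0<\varepsilon<1$. By (5) there are $a^*,b^*\in X^*$ with
$$\|a^*+b^*-x^*\|<\varepsilon,\qquad h(x)+f^*(a^*)+g^*(b^*)<\langle a^*+b^*,x\rangle+\varepsilon.\tag{6}$$
Now $h_n(x)\le h(x)$ and
$$h_n^*(a^*+b^*)\le f^*(a^*)+g^*(b^*)+\tfrac{\lambda_n}2\|a^*\|^2+\tfrac{\mu_n}2\|b^*\|^2 .$$
So $a^*+b^*$ is an $\varepsilon$-subgradient of $h_n$ at $x$ for all large $n$. By (F2), $T_{\lambda_n,\mu_n}$ then contains a point $(u,u^*)$ with $\|u-x\|\le\sqrt\varepsilon$ and $\|u^*-x^*\|\le\varepsilon+\sqrt\varepsilon$. Thus $(x,x^*)$ belongs to the lower limit.

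The two final inclusions follow from (5) and from the definition of $V$. ∎

**Proof of Theorem 2.2.** Assume 4 and apply Lemma 2.2. If $0\in\operatorname{int}(C-D)$, then (F3) gives $\partial h=\partial f+\partial g\subset V$. Otherwise $f^{**}+g^{**}$ equals $h$ on $X$ and $+\infty$ elsewhere, so again $\partial h\subset V$. By Theorem 2.3, assertion 1 holds. It implies 2, and it implies 3 because $\partial h\ne\emptyset$.

Now suppose that (A) fails at $0$, for some $z\in\operatorname{dom}f^{**}\setminus X$. We show that 2 and 3 fail. Every element of $N(\operatorname{dom}f,0)$ is nonpositive at $z$, so we are in case (i) or (iii) of Lemma 2.3. By (F1), $z\in\overline S^{*}$ for $S=\{u\in rB_X:f(u)\le r\}$ with $r$ large.

We use the neighbourhoods $U_n$ to obtain a triangular system in the manner of James [10]. Fix $0<\theta<d(z,X)$. Given $y_1,\dots,y_{n-1}$, with span $L$, the norm of $z$ on $L^\perp$ is $d(z,L)>\theta$. So there is $e_n^*\in B_{X^*}\cap L^\perp$ with $\langle e_n^*,z\rangle>\theta$. Put
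$$U_n=\{w\in X^{**}:\langle e_k^*,w\rangle>\theta\text{ for all }k\le n\}.$$
Lemma 2.3 yields $y_n\in S$ and $b_n=y_n+v/n$ satisfying (3) and
$$\langle e_k^*,y_n\rangle=0\quad(n<k),\qquad\langle e_k^*,y_n\rangle>\theta\quad(n\ge k).\tag{7}$$
In particular $e_k^*\to0$ pointwise on the closed span $Y$ of the $y_n$. Choose $n_0$ such that $\langle e_1^*,b_n\rangle\ge\theta/2$ for $n\ge n_0$, and let
$$K=\Big\{\sum_{n\ge n_0}\beta_nb_n:\ \beta_n\ge0,\ \sum_{n\ge n_0}\beta_n\le1\Big\}.$$
This set is bounded and convex, and $K\cap\operatorname{dom}f=\{0\}$ by (3).

We check that $K$ is closed. Suppose that points $\sum_n\beta_n^jb_n$ of $K$ converge to $w$ as $j\to\infty$. Passing to a subsequence, we may assume that $\beta_n^j\to\beta_n$ for each $n$. Then $\sum_n\beta_n^j/n$ converges, so $\sum_n\beta_n^jy_n$ converges to some $w'\in Y$. By (7),
$$\theta\limsup_{j}\sum_{n\ge k}\beta_n^j\le\langle e_k^*,w'\rangle,$$
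and the right side tends to $0$ as $k\to\infty$. Hence $\beta^j\to\beta$ in $\ell_1$, and $w\in K$.

Define $g(x)=-\sqrt{\langle e_1^*,x\rangle}$ on $K$ and $g=+\infty$ elsewhere. Then $g\in\Gamma(X)$ and $f+g=\Psi_{\{0\}}$, so $\partial(f+g)=\{0\}\times X^*$. Let $\zeta$ be a weak\* cluster point of $(y_n)$ in $X^{**}$. It is also a cluster point of $(b_n)$. Hence, for $0<t\le1$,
$$f^{**}(t\zeta)\le tr,\qquad g^{**}(t\zeta)\le-\sqrt{t\theta/2}.$$
A point $(x,x^*)\in V$ would have $x=0$ and would satisfy $t\langle x^*,\zeta\rangle\le tr-\sqrt{t\theta/2}$ for all these $t$. This is impossible for small $t$. So $V=\emptyset$, assertion 3 fails, and the last statement is proved.

Finally, for the pair $(f,\Psi_K)$, every $(0,x^*)\in V$ satisfies $\langle x^*,\zeta\rangle\le r$. This excludes large multiples of $e_1^*$, whereas $\partial(f+\Psi_K)(0)=X^*$. So 2 fails as well. ∎

**Corollary 2.1** *A Banach space $X$ is reflexive if and only if $\partial f\underset v+\partial g\ne\emptyset$ for all $f,g\in\Gamma(X)$ with intersecting domains.*

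**Proof.** If $X$ is reflexive, (A) always holds. Otherwise a closed hyperplane $M=\ker x^*$ is not reflexive, so there is $z\in\overline M^{*}\setminus X$. This $z$ violates (A2) for $f=\Psi_M$ at $0$. ∎

Condition (A) can hold in the absence of both continuity and weak compactness. In particular, the bidual interior in (A1) cannot be replaced by the interior of $\operatorname{dom}f$.

**Example 2.1** For $z\in\ell_\infty$ put
$$F(z)=\sup_{1\le n\le j}n\,(z_j^2-z_n)^+,$$
and let $f$ be the restriction of $F$ to $X=c_0$. The function $F$ is convex and weak\* lower semicontinuous. It does not increase when a tail of $z$ is replaced by zeros. Hence $f^{**}=F$ by (F1).

The domain of $f$ contains all finitely supported sequences, but not $(-n^{-1/2})_n$. It is therefore dense and, being convex, has empty interior. Also $(1,1,\dots)\in\operatorname{dom}f^{**}\setminus X$.

Nevertheless (A) holds at every point of $\operatorname{dom}f$. By density, (A2) is vacuous. For (A1), let $z\in\operatorname{dom}F\setminus c_0$ and $a=\limsup z_j^2>0$. Then $z_n\ge a-F(z)/n$, so $\liminf z_n\ge a$. Thus $z/2$ belongs to the open set $\{w\in\ell_\infty:\limsup w_j^2<\liminf w_j\}$, which is contained in $\operatorname{dom}F$.

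## 3. Uniform and weak\* convergence of the regularized sums

Put $\mathbf B=B_X\times B_{X^*}$. We say that $T_{\lambda,\mu}\to\partial h$ *uniformly on bounded sets* if, for all $\rho,\varepsilon>0$ and all sufficiently small $(\lambda,\mu)\in P$,
$$T_{\lambda,\mu}\cap\rho\mathbf B\subset\partial h+\varepsilon\mathbf B\qquad\text{and}\qquad\partial h\cap\rho\mathbf B\subset T_{\lambda,\mu}+\varepsilon\mathbf B .$$
This is bounded Hausdorff (Attouch–Wets) convergence of the graphs. It is governed by a property of Kadec–Klee type. We say that $f$ satisfies **condition (B) at $\bar x$** if
$$y_n\to y\text{ weakly},\quad\sup_nf(y_n)<\infty,\quad[\bar x,y]\cap\operatorname{int}\operatorname{dom}f=\emptyset\quad\Longrightarrow\quad\|y_n-y\|\to0 .$$

**Theorem 3.4** *Let $X$ be a Banach space, $f\in\Gamma(X)$ and $\bar x\in\operatorname{dom}f$. The following are equivalent:*

1. *for every $g\in\Gamma(X)$ finite at $\bar x$, $\partial f_\lambda+\partial g_\mu\to\partial(f+g)$ uniformly on bounded sets;*
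2. *$f$ satisfies (A) and (B) at $\bar x$.*

*If $X$ is reflexive, assertion 1 is thus equivalent to (B) alone.*

Property (R) in the proof is a version for functions of the bounded regularity of Bauschke–Borwein [3]. Step 2 follows the known passage from Attouch–Wets convergence of convex functions to that of their subdifferentials; see Penot [13].

**Proof.** Assume 2.

*Step 1.* We establish the following property.

**(R)** If $(\lambda_n,\mu_n)\to(0,0)$ in $P$, $(x_n)$ is bounded and $\sup h_n(x_n)<\infty$, then along a subsequence there are $w_n$ with $\|w_n-x_n\|\to0$ and $h(w_n)\le h_n(x_n)+o(1)$.

Take $u_n,v_n$ from Lemma 2.1. The sequences $(f(u_n))$ and $(g(v_n))$ are bounded.

Suppose first that $\rho B_X\subset C-D$ for some $\rho>0$. Write $v_n-u_n=t_n(c_n-d_n)$ with $c_n\in C$, $d_n\in D$ and $t_n=\|u_n-v_n\|/\rho\to0$. The point
$$w_n=\frac{u_n+t_nc_n}{1+t_n}=\frac{v_n+t_nd_n}{1+t_n}$$
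satisfies $(1+t_n)h(w_n)\le f(u_n)+g(v_n)+2t_n$, and (R) follows.

Suppose now that $0\notin\operatorname{int}(C-D)$. All weak\* cluster points of $(u_n)$ lie in $\operatorname{dom}f^{**}\cap\operatorname{dom}g^{**}$, hence in $X$ by Lemma 2.2. By the Eberlein–Šmulian theorem we may assume that $u_n$ and $v_n$ converge weakly to some $y$. Then
$$h(y)\le\liminf\big(f(u_n)+g(v_n)\big)<\infty .$$
The segment $[0,y]\subset\operatorname{dom}g$ misses $\operatorname{int}\operatorname{dom}f$. Otherwise $C-D$ would be absorbing by (2), contrary to (F4). So (B) gives $\|u_n-y\|\to0$, and we take $w_n=y$.

*Step 2.* Let $(\lambda_n,\mu_n)\to(0,0)$ in $P$. Consider a bounded sequence $(x_n,x_n^*)$ that lies in $\partial h_n$ for all $n$, or in $\partial h$ for all $n$. To prove 1, it suffices to show that its distance to the other graph tends to $0$ along a subsequence. In both cases $h_n(x_n)\le\langle x_n^*,x_n\rangle$, because $h_n\le h$ and $h(0)=0$.

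If $x_n^*\in\partial h_n(x_n)$, take $w_n$ from (R). Uniformly in $y\in X$,
$$h(y)\ge h_n(x_n)+\langle x_n^*,y-x_n\rangle\ge h(w_n)+\langle x_n^*,y-w_n\rangle-o(1),$$
and (F2) applied to $h$ at $w_n$ gives the conclusion.

If $x_n^*\in\partial h(x_n)$, put $k_n=h_n-x_n^*$ and $\varepsilon_n=k_n(x_n)-\inf_{x_n+B_X}k_n\ge0$. Choose $y_n\in x_n+B_X$ with $k_n(y_n)\le k_n(x_n)-\varepsilon_n+1/n$. Property (R) applies to $(y_n)$ and gives, along a subsequence, points $w_n$ with
$$k_n(x_n)\le(h-x_n^*)(x_n)\le(h-x_n^*)(w_n)\le k_n(y_n)+o(1).$$
Hence $\varepsilon_n\to0$ along this subsequence, and (F2) applied to $h_n$ at $x_n$ gives the conclusion.

*Step 3.* Conversely, assume 1. Then (A) holds by Theorem 2.2. Suppose that (B) fails. There is then a sequence $s_j\to y$ weakly but not in norm, with $f(s_j)\le r$ for some $r>0$ and with $[0,y]\cap\operatorname{int}\operatorname{dom}f=\emptyset$. A bounded sequence whose distance to $\mathbf Ry$ tends to $0$ is relatively compact. So, after extraction, $d(s_j,\mathbf Ry)\ge\theta>0$ for all $j$.

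If $\operatorname{int}\operatorname{dom}f\ne\emptyset$, separate this set from the segment $[0,y]\subset\operatorname{dom}f$. This gives a nonzero element of $N(\operatorname{dom}f,0)$ vanishing at $y$. Hence case (ii) or (iii) of Lemma 2.3 applies, with $S=\{s_j:j\ge1\}$, $z=y$ and $U_n=X^{**}\setminus\{s_1,\dots,s_n\}$. The resulting sequences $(y_n)$ and $(b_n)$ converge weakly to $y$. Put
$$K=\Big\{ty+\sum_{n\ge1}\beta_n(b_n-y):\ \beta_n\ge0,\ \sum_{n\ge1}\beta_n\le t\le1\Big\}.$$
The admissible pairs $(t,\beta)$ form a weak\* compact subset of $\mathbf R\times\ell_1$, and the map defining $K$ is weak\*-to-weak continuous. So $K$ is convex and weakly compact. It contains $0$ and all $b_n$, and $K\cap\operatorname{dom}f\subset[0,y]$ by (3). For $g=\Psi_K$ we therefore have $\partial h\subset[0,y]\times X^*$.

Let $R$ bound all $\|y_n\|$ and $\|b_n\|$. By (1) there is $c'>0$ such that
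$$k:=h_{\lambda,\mu}+\|\cdot\|^2\ge\tfrac12\|\cdot\|^2-c'$$
for all $(\lambda,\mu)\in P$ with $\lambda+\mu\le1$. Put $M=4(r+1+R^2+c')/\theta$, and fix such a pair $(\lambda,\mu)$.

Let $a=b_n$ if $\lambda>0$, and $a=y_n$ if $\lambda=0$. For $n$ large, $h_{\lambda,\mu}(a)\le r+1$ and $d(a,\mathbf Ry)\ge\theta/2$. Take a unit vector $q^*$ with $\langle q^*,y\rangle=0$ and $\langle q^*,a\rangle\ge\theta/2$. The function $k-Mq^*$ is bounded below, so Ekeland's principle gives $x$ with
$$(k-Mq^*)(x)\le(k-Mq^*)(a),\qquad\partial k(x)\cap(Mq^*+B_{X^*})\neq\emptyset .$$
The first relation yields
$$\tfrac12\|x\|^2+M\theta/4\le M\langle q^*,x\rangle,$$
so $\|x\|\le2M$ and $d(x,\mathbf Ry)\ge\theta/4$. The second then yields $x^*\in T_{\lambda,\mu}(x)$ with $\|x^*\|\le5M+1$. Since $M$ and $\theta$ do not depend on $(\lambda,\mu)$, this contradicts 1. ∎

For convex bodies, the two conditions become compactness properties of maximizing sequences.

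**Corollary 3.1** *Let $Q\subset X$ be bounded, closed and convex with nonempty interior, and let $\bar x\in Q$. Call a sequence $(y_n)$ in $Q$ maximizing if $\langle x^*,y_n-\bar x\rangle\to0$ for some nonzero $x^*\in N(Q,\bar x)$.*

1. *The equality $\partial\Psi_Q\underset v+\partial g=\partial(\Psi_Q+g)$ holds for all $g\in\Gamma(X)$ finite at $\bar x$ if and only if every maximizing sequence is relatively weakly compact.*
2. *The regularized sums converge to $\partial(\Psi_Q+g)$ uniformly on bounded sets for all these $g$ if and only if every maximizing sequence is relatively norm compact.*

**Proof.** Here (A) reduces to (A2). If (A2) holds, every weak\* cluster point of a maximizing sequence lies in $X$. If it fails, case (iii) of Lemma 2.3, used as in the proof of Theorem 2.2, gives a maximizing sequence satisfying (7). A weak cluster point $w$ of this sequence would lie in $Y$ and satisfy $\langle e_k^*,w\rangle\ge\theta$ for all $k$, which is impossible. This proves 1.

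By separation, a sequence in $Q$ with weak limit $y$ is maximizing exactly when $[\bar x,y]\cap\operatorname{int}Q=\emptyset$. So (B) says that weakly convergent maximizing sequences converge in norm, and 2 follows from Theorem 3.4. ∎

For instance, if $Q$ is the unit ball of a locally uniformly rotund norm, every maximizing sequence converges to $\bar x$. The convergence is then uniform on bounded sets whether or not $X$ is reflexive. A related use of rotundity, for intersections of convex sets, is made in [6]. For the usual ball of $c_0$ and $\bar x=e_1$, on the other hand, the maximizing sequence $e_1+\dots+e_n$ shows that some $g$ gives an empty variational sum.

When (A) fails, the missing subgradients can still be reached in the weak\* sense. The argument below uses the familiar penalization by the distance to a finite-dimensional subspace. Weak\* sum rules of a similar form are due to Penot [14] and Thibault [17].

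**Theorem 3.5** *Let $X$ be a Banach space and let the domains of $f,g\in\Gamma(X)$ intersect. Then $x^*\in\partial(f+g)(x)$ if and only if the following holds. For each finite-dimensional subspace $L\subset X$, each $\varepsilon>0$ and all sufficiently small $(\lambda,\mu)\in P$, there is $(u,u^*)\in T_{\lambda,\mu}$ with*
$$\|u-x\|\le\varepsilon,\qquad\|(u^*-x^*)|_L\|\le\varepsilon,\qquad|\langle u^*-x^*,u-x\rangle|\le\varepsilon .$$

**Proof.** For sufficiency, fix $y\in X$ and take $L=\mathbf R(y-x)$. Let $\varepsilon$ and $(\lambda,\mu)$ tend to $0$ in the inequality $h(y)\ge h_{\lambda,\mu}(u)+\langle u^*,y-u\rangle$. Lemma 2.1 gives $h(y)\ge h(x)+\langle x^*,y-x\rangle$.

For necessity, we may assume that $x\in L$. Let $0<\delta<1$ and write $d_L=d(\cdot,L)$. There is an integer $N$ such that, whenever $0<\lambda+\mu\le1/N$,
$$h_{\lambda,\mu}(y)+Nd_L(y)\ge h(x)+\langle x^*,y-x\rangle-\delta\qquad\text{on }x+B_X.\tag{8}$$
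Otherwise there would be violating points $y_N$ for all $N$, and $d_L(y_N)\to0$ by Lemma 2.1. A subsequence would converge in norm. By the same lemma, its limit would contradict $x^*\in\partial h(x)$.

Apply (F2) to $k=h_{\lambda,\mu}+2Nd_L$, noting that $k(x)\le h(x)$. We obtain $u$, $u^*\in T_{\lambda,\mu}(u)$ and $\ell^*\in\partial d_L(u)$ with
$$\|u-x\|\le\sqrt\delta,\qquad\|u^*+2N\ell^*-x^*\|\le\sqrt\delta .$$
The last inequality of (F2), together with (8), gives $Nd_L(u)\le\delta$. The functional $\ell^*$ vanishes on $L$, and $\langle\ell^*,u-x\rangle=d_L(u)$. Hence $\|(u^*-x^*)|_L\|\le\sqrt\delta$ and $|\langle u^*-x^*,u-x\rangle|\le3\delta$. It remains to take $\delta$ small. ∎

## 4. Sequential subdifferential calculus

We can now give the exact range of validity, in the same one-sided sense, of the sum rule in [11, Theorem 3.3]. For $\bar x\in\operatorname{dom}f\cap\operatorname{dom}g$, let $\Sigma(f,g,\bar x)$ be the set of those $x^*\in X^*$ for which there are $(u_n,u_n^*)\in\partial f$ and $(v_n,v_n^*)\in\partial g$ with
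$$u_n\to\bar x,\qquad v_n\to\bar x,\qquad\|u_n^*+v_n^*-x^*\|\to0,\qquad\liminf\langle v_n^*,u_n-v_n\rangle\ge0 .$$

**Theorem 4.6** *Let $X$ be a Banach space, $f\in\Gamma(X)$ and $\bar x\in\operatorname{dom}f$. For every $g\in\Gamma(X)$ finite at $\bar x$,*
$$\Sigma(f,g,\bar x)=(\partial f\underset v+\partial g)(\bar x).$$
*If $f$ satisfies (A) at $\bar x$, this set equals $\partial(f+g)(\bar x)$ for all such $g$. Otherwise there is such a $g$ with $\Sigma(f,g,\bar x)=\emptyset$ and $\partial(f+g)(\bar x)=X^*$.*

**Proof.** By Theorem 2.2, only the displayed equality needs proof. Let $x^*\in\Sigma(f,g,\bar x)$. For $z\in X^{**}$,
$$f^{**}(z)+g^{**}(z)\ge f(u_n)+g(v_n)+\langle u_n^*+v_n^*,z-u_n\rangle+\langle v_n^*,u_n-v_n\rangle .$$
Taking lower limits shows that $(\bar x,x^*)\in V$.

Conversely, let $(\bar x,x^*)\in V$ and $0<\varepsilon<1$. Take $a^*,b^*$ as in (6), put $N=\|b^*\|+1$, and define
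$$\Theta(u,v)=f(u)+g(v)-\langle a^*+b^*,u\rangle+2N\|u-v\| .$$
By (6) and the Fenchel inequality,
$$\Theta(u,v)\ge\Theta(\bar x,\bar x)-\varepsilon+N\|u-v\| .$$
Apply (F2) and (F3) in $X\times X$ with the sum norm. We obtain $u,v$ within $\sqrt\varepsilon$ of $\bar x$ with $N\|u-v\|\le\varepsilon$, together with $u^*\in\partial f(u)$, $v^*\in\partial g(v)$ and $w^*\in2NB_{X^*}$ such that
$$\|u^*-a^*-b^*+w^*\|\le\sqrt\varepsilon,\qquad\|v^*-w^*\|\le\sqrt\varepsilon .$$
Thus $\|u^*+v^*-x^*\|\le\varepsilon+2\sqrt\varepsilon$ and $\|v^*\|\,\|u-v\|\le3\varepsilon$. Letting $\varepsilon\to0$ gives the required sequences. ∎

## 5. Subdifferential of the marginal function

Let $X$ and $Y$ be Banach spaces, let $f\in\Gamma(X\times Y)$, and let $F:X\to2^Y$ have closed convex graph $G$. Consider
$$m(x)=\inf_{y\in F(x)}f(x,y).$$
The following statement contains [11, Theorem 4.4], where both spaces are reflexive.

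**Corollary 5.1** *Suppose that $\hat y\in F(\hat x)$, that $m(\hat x)=f(\hat x,\hat y)<\infty$, and that $f$ or $\Psi_G$ satisfies (A) at $\hat w=(\hat x,\hat y)$. Then $x^*\in\partial m(\hat x)$ if and only if there are $p_n\to\hat w$ in $G$, $q_n\to\hat w$, $p_n^*\in N(G,p_n)$ and $q_n^*\in\partial f(q_n)$ such that*
$$\|p_n^*+q_n^*-(x^*,0)\|\to0,\qquad\liminf\langle q_n^*,p_n-q_n\rangle\ge0 .$$

**Proof.** As in [11], the relation $x^*\in\partial m(\hat x)$ means that $(x^*,0)\in\partial(\Psi_G+f)(\hat w)$. The variational sum is symmetric, so Theorems 2.2 and 4.6 identify this subdifferential with $\Sigma(\Psi_G,f,\hat w)$. ∎

## 6. References

1. H. Attouch, J.-B. Baillon and M. Théra, *Variational sum of monotone operators*, J. Convex Anal., **1** (1994), 1–29.
2. H. Attouch and H. Brezis, *Duality for the sum of convex functions in general Banach spaces*, Aspects of Mathematics and its Applications, North-Holland (1986), 125–133.
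3. H. H. Bauschke and J. M. Borwein, *On the convergence of von Neumann's alternating projection algorithm for two sets*, Set-Valued Anal., **1** (1993), 185–212.
4. O. Bueno, Y. García and M. Marques Alves, *Lower limits of type (D) monotone operators in general Banach spaces*, arXiv:1412.6195.
5. R. Correa, A. Hantoute and M. A. López, *Convex regularization and subdifferential calculus*, arXiv:2410.01436.
6. C. A. De Bernardi, E. Miglierina and E. Molho, *Stability of a convex feasibility problem*, J. Global Optim., **75** (2019), 1061–1077.
7. I. Ekeland, *On the variational principle*, J. Math. Anal. Appl., **47** (1974), 324–353.
8. S. P. Fitzpatrick and S. Simons, *On the pointwise maximum of convex functions*, Proc. Amer. Math. Soc., **128** (2000), 3553–3561.
9. Y. García and M. Lassonde, *Representable monotone operators and limits of sequences of maximal monotone operators*, arXiv:1101.5574.
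10. R. C. James, *Weak compactness and reflexivity*, Israel J. Math., **2** (1964), 101–119.
11. A. Jourani, *Variational sum of subdifferentials of convex functions*, Proceedings of the IV Catalan Days of Applied Mathematics (Tarragona, 1998), 71–79.
12. M. Lassonde, *Subdifferential stability and subdifferential sum rules*, arXiv:1812.11464.
13. J.-P. Penot, *On the convergence of subdifferentials of convex functions*, Nonlinear Anal., **21** (1993), 87–101.
14. J.-P. Penot, *Subdifferential calculus without qualification assumptions*, J. Convex Anal., **3** (1996).
15. J. P. Revalski and M. Théra, *Variational and extended sums of monotone operators*, Lecture Notes in Econom. and Math. Systems, **477**, Springer (1999), 229–246.
16. R. T. Rockafellar, *On the maximal monotonicity of subdifferential mappings*, Pacific J. Math., **33** (1970), 209–216.
17. L. Thibault, *Sequential convex subdifferential calculus and sequential Lagrange multipliers*, SIAM J. Control Optim., **35** (1997), 1434–1444.
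18. C. Zălinescu, *On the second conjugate of several convex functions in general normed vector spaces*, J. Global Optim., **40** (2008), 475–487.
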